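\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{propA}{Proposition A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\osc}{osc}

\title{Singular Control of Brownian Motion Beyond the Dynkin Game:
Reflecting, Repelling and Turning Points for Marginal Costs Monotone
in a Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One coordinate of a nondegenerate Brownian motion with drift is
controlled at constant proportional costs. If the holding cost is not
convex in that coordinate, the marginal value need not be the value
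of a Dynkin game, and a single free boundary can be reflecting in
some places and repelling in others. We describe this boundary point
by point, for smooth coercive costs whose marginal cost is Lipschitz
and uniformly increasing in one uncontrolled coordinate. In the
plane, with independent noises, there are exactly three kinds of
boundary points. Near a reflecting point the boundary is $C^\infty$.
At a repelling point the marginal value has a kink of explicit size.
At a turning point the boundary is tangent to the direction of
control and smooth fit holds. In particular the boundary is
differentiable everywhere, and an example shows that it need not be
$C^{1,\kappa}$ for any $\kappa>0$. The same classification holds in
all dimensions, under a sign condition at the point or a cone
condition on the marginal cost. In these cases smooth fit can fail
only where a certain Dini integral converges, and we prove a partial
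converse.
\end{abstract}

\section{Introduction and Problem Formulation}

Most of what is known about free boundaries in multi-dimensional
singular control rests on convexity. Soner and Shreve proved
regularity of the boundary for convex problems in the plane
\cite{SS89}, and for convex problems with one direction of control
\cite{SS91}. Dianetti and Ferrari \cite{DF} characterized the optimal
policy for convex problems with interconnected dynamics. More
recently, Chen and Qian \cite{CQ} obtained $C^{2,\kappa}$ value
functions and Lipschitz boundaries in concave maximization problems,
and Jeon, Kim, Park and Reppen \cite{JKPR} gave conditions for smooth
boundaries in a multi-factor investment model with concave revenue.

A main tool in this theory is the link with games of stopping. In one
dimension, Taksar \cite{T} and Fukushima and Taksar \cite{FT}
recovered the value of the control problem by integrating the value
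of a Dynkin game. Yang \cite{Y} carried this method to $\R^n$ with
one controlled coordinate. That paper assumes that the marginal
holding cost increases in the controlled coordinate and that the free
boundaries are smooth. It points out that a free boundary may take
many shapes even in the plane, and asks for conditions under which it
is regular.

Without convexity the link can break down. De Angelis, Ferrari and
Moriarty \cite{DFM15,DFM19} showed this in particular planar models
whose controlled coordinate carries no noise. Besides
\emph{reflecting} boundaries they found \emph{repelling} ones, from
which the state jumps and at which smooth fit fails. When all
coordinates are noisy, the two kinds of boundary are coupled through
the jumps. We know of no earlier result on what happens where they
meet. The purpose of this paper is to classify the free boundary
points, including these junctions.

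Let $n\ge2$ and write $z=(x,y)$, where $x=(x_1,\dots,x_{n-1})$ are
the factors and $y=x_n$ is the controlled coordinate, which we call
vertical. A policy is a pair $(\xi^+,\xi^-)$ of adapted, right
continuous, nondecreasing processes with $\xi^\pm_{0-}=0$. The state
and the value function are
\begin{align*}
X_t&=z+\mu t+\sigma B_t+(\xi^+_t-\xi^-_t)e_n,\\
W(z)&=\inf_{\xi^\pm}\mathbb{E}\int_{[0,\infty)}e^{-\alpha t}
\big(h(X_t)\,dt+f_1\,d\xi^+_t+f_2\,d\xi^-_t\big).
\end{align*}
The following is assumed throughout.

\begin{assumption}\label{A1}
The coefficients $\mu,\sigma$ are constant, $A=\frac12\sigma\sigma^T$
is positive definite, and $\alpha,f_1,f_2$ are positive constants.
The function $h$ is $C^\infty$, $|h(x,0)|\le C(1+|x|^2)$, and
$H=\partial_yh$ satisfies
\[
\sup|\nabla H|<\infty,\qquad \inf\partial_1H>0,\qquad
\liminf_{|y|\to\infty}H(0,y)/y>0 .
\]
\end{assumption}

\begin{remark}
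No sign is imposed on $\partial_yH$, so $h(x,\cdot)$ may have any
number of wells. For example, $y$ may be an inventory with economies
of scale and $x_1$ a fluctuating unit charge for storage.
\end{remark}

Put $V=\partial_yW$ and
\[
E_1=\{V=-f_1\},\qquad E_2=\{V=f_2\},\qquad E=\{-f_1<V<f_2\}.
\]
The substitution $z\mapsto-z$ preserves Assumption \ref{A1} and
exchanges $E_1$ and $E_2$. It is therefore enough to study
$\Gamma=\partial E_1$, and we set
\[
v=V+f_1,\qquad F=-H-\alpha f_1 .
\]
We shall see that $E_1=\{x_1\le\varphi(x_2,\dots,x_n)\}$ with
$\varphi$ Lipschitz. A connected component of the intersection of
$E_1$ with a vertical line is called a \emph{band}. For
$z=(x,y)\in E_1$, the upper end $(x,a(z))$ of its band is its
\emph{landing point}. Since $W(z)=f_1(a(z)-y)+W(x,a(z))$, nothing is
lost by jumping there. The net cost per unit time of postponing this
jump is
\begin{equation}\label{M}
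M(z)=\int_y^{a(z)}F(x,s)\,ds=h(z)-h(x,a(z))-\alpha f_1(a(z)-y).
\end{equation}
We set $M=0$ off $E_1$. We say that \emph{smooth fit} holds at
$z_0\in\Gamma$ if $\nabla V(z)\to0$ as $z\to z_0$ in $E$.

\begin{assumption}\label{A2}
The point $z_0$ lies on $\Gamma$, and at least one of the following
holds.
\begin{enumerate}
\item[(a)] $F(z_0)>0$.
\item[(b)] $n=2$ and $A$ is diagonal.
\item[(c)] $\partial_\eta H\ge0$ on $\R^n$ for all $\eta$ in some
circular cone of half-aperture $\arccos n^{-1/2}$, where angles are
measured in the inner product given by $A^{-1}$.
\end{enumerate}
\end{assumption}

Condition (a) is the usual nondegeneracy condition for obstacle
problems. Under (b) or (c) every point of $\Gamma$ is covered.

Our main result is Theorem \ref{main}. Under Assumptions \ref{A1} and
\ref{A2}, the derivative $\partial_y\varphi$ exists at $z_0$, and its
sign determines the local picture.
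\begin{itemize}
\item If it is negative, $\Gamma$ is $C^\infty$ near $z_0$, and $V$
solves the variational inequality of the Dynkin game there.
\item If it is positive, $\Gamma$ has a tangent plane at $z_0$, and
$V$ has a kink proportional to $M(z_0)$.
\item If it is zero, smooth fit holds at $z_0$.
\end{itemize}
In case (b) the free boundaries are thus differentiable everywhere.
Theorem \ref{test} relates the failure of smooth fit to Dini
continuity of $M$.

The proof starts from an equation for $v$ which has the form of a dam
problem with a source of either sign; see \cite{Ba,Al,CL} for the dam
problem. As in \cite{AtC}, we compare directional derivatives by the
boundary Harnack principle. Here, however, these derivatives need not
vanish on $\Gamma$, and $M$ is nonlocal and may be discontinuous. We
first blow up along points where the slope of the level sets of $v$
is nearly extremal, a device taken from \cite{AC}. The main step is
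to show that extremality passes from these arbitrarily small scales
to all small scales around $z_0$.

Section \ref{s2} derives the equation for $v$. Section \ref{s3}
contains the blow-up analysis, and Section \ref{s4} the
classification. The appendix gives an example in which all three
kinds of points occur and $\Gamma$ is not $C^{1,\kappa}$.

\section{An Equation for the Marginal Value}\label{s2}

Let $\Delta_A=\sum A_{ij}\partial_i\partial_j$,
$L=\Delta_A+\mu\cdot\nabla-\alpha$ and $\Omega=\R^n\setminus E_2$.
Let $K=1+\sup|\nabla H|/\inf\partial_1H$, and let $\mathcal C$ be the
cone generated by the closed ball $\bar B_{1/K}(e_1)$. Then
$\partial_\eta H\ge0$ for $\eta\in\mathcal C$. Positive constants
$c,C$ may change from line to line, and $\asymp$ means equality up to
such constants. Standard elliptic estimates are taken from \cite{GT}.

\begin{proposition}\label{basic}
\begin{enumerate}
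\item $W\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and
$-f_1\le V\le f_2$. The function $m=LW+h$ is nonnegative, locally
bounded and zero in $E$, and
\begin{equation}\label{dam}
Lv=F+\partial_ym
\end{equation}
in the sense of distributions.
\item If $\partial_\eta H\ge0$ on $\R^n$, then $\partial_\eta v\ge0$
on $\R^n$ and $\partial_\eta m\le0$ on $\Omega$. In particular
$|\nabla v|\le K\partial_1v$.
\item $E_1=\{x_1\le\varphi(x_2,\dots,x_n)\}$ with $\varphi$
Lipschitz, and every band is bounded above.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $W_\eps$ be the value when $\xi^\pm$ are absolutely continuous
with rates at most $1/\eps$. Assumption \ref{A1} gives
$cy^2-C(1+|x|^2)\le h\le C(1+|z|^2)$. Hence
$|W_\eps|\le C(1+|z|^2)$, and for a policy of finite cost
$\xi=\xi^+-\xi^-$ belongs to $L^2(e^{-\alpha t}dt\,d\mathbb P)$.
Truncate $\xi$ at $\pm k$ and average it over $[t-1/k,t]$. The result
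has bounded rate, has no larger control cost, and converges to $\xi$
in that space. Thus $W_\eps\downarrow W$.

By the theory of nondegenerate control problems \cite{Kr}, $W_\eps$
is a $C^2$ solution of
\[
LW_\eps+h=m_\eps:=\eps^{-1}\big(v_\eps^-+(f_1+f_2-v_\eps)^-\big),
\qquad v_\eps=\partial_yW_\eps+f_1 .
\]
Interior estimates show that $v_\eps$ belongs to $W^{2,p}_{\rm loc}$
and grows polynomially. Let $\rho=R\sqrt{1+|x|^2}-y$. For large $R$
we have $F\le-1$ where $\rho\le1$, and $F\le C\rho$ elsewhere. Let
$\chi=C_*\rho_+^3$. If $C_*$ is large and $\eps$ is small, then on
$\{v_\eps<0\}$
\[
(L+\eps^{-1}\partial_y)(v_\eps+\eps\chi)
=F+\eps L\chi-3C_*\rho_+^2\le0 .
\]
Since $\alpha>0$, the maximum principle for functions of polynomial
growth gives $v_\eps^-\le\eps\chi$. The other part of $m_\eps$ is
bounded symmetrically. So $m_\eps$ is locally bounded uniformly in
$\eps$, and $W_\eps\to W$ weakly in $W^{2,p}_{\rm loc}$ and strongly
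in $C^1_{\rm loc}$. Part 1 follows, with (\ref{dam}) obtained by
differentiating $LW+h=m$.

2. We use a lattice argument in the spirit of \cite{To}. Let
$\tilde h=h(\cdot+\eta)$, with value
$\tilde W_\eps=W_\eps(\cdot+\eta)$. Then $\tilde h-h$ is
nondecreasing in $y$. Let $Y,Y'$ be controlled vertical coordinates
starting from $y<y'$, with the same $x$ and the same noise.
Exchanging the two rates while $Y>Y'$ produces the paths $Y\wedge Y'$
and $Y\vee Y'$, at the same total control cost. Suppressing the
factors, we have
\[
\tilde h(Y\wedge Y')+h(Y\vee Y')\le h(Y)+\tilde h(Y').
\]
Hence $\tilde W_\eps(x,y)+W_\eps(x,y')\le
W_\eps(x,y)+\tilde W_\eps(x,y')$, that is,
$v_\eps(\cdot+\eta)\ge v_\eps$. On compact subsets of $\Omega$ we
have $m_\eps=v_\eps^-/\eps$ for small $\eps$. Now let $\eps\to0$.

3. In $\Omega\cap\{\rho<0\}$ we have $m=0$ and $Lv<0$, so $v>0$. Thus
$E_1\subset\{\rho\ge0\}$, and symmetrically $E_2\ne\R^n$. If $E_1$
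were empty, the bounded function $v$ would solve $Lv=F$ on a
translate of $-\mathcal C$. This is impossible, since $F\to\infty$
along its axis. Finally $E_1-\mathcal C\subset E_1$ by part 2.
\end{proof}

\begin{proposition}\label{slack}
We have $m=M$ a.e.\ in $\Omega$. The function $M$ is nonnegative and
nonincreasing along $\mathcal C$. At every landing point $F\ge0$.
\end{proposition}

\begin{proof}
Letting $\delta\downarrow0$ in
$L(v-\delta)^+\ge F1_{\{v>\delta\}}$ gives
\begin{equation}\label{sub}
Lv\ge F1_E\quad\text{in }\Omega .
\end{equation}
So $\partial_ym+F1_{E_1}\ge0$ in $\Omega$, with equality off
$\Gamma$. On almost every vertical line, $m+\int_0^yF1_{E_1}$
therefore has a version which is nondecreasing on each interval in
$\Omega$ and locally constant off $\Gamma$. Each landing point is
approached from above by intervals on which $m=0$. Hence $m\le M$.

A point of $\Gamma$ strictly inside a band is a local minimum of
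$\varphi$ in the variable $y$, with value $x_1$. A function has only
countably many local minimum values, so almost every line contains no
such point. On these lines $M-m$ is a nonnegative constant inside
each band. Since $m\ge0$ and $M$ vanishes at the landing point, the
constant is zero. As $\Gamma$ is a null set, $m=M$ a.e.

Let $z\in E_1$ and let $z'\to z$ within $z-\mathcal C$. Since $E_1$
is closed and $E_1-\mathcal C\subset E_1$, we have $a(z')\to a(z)$
and hence $M(z')\to M(z)$. So the sign and monotonicity of $m$ pass
to $M$ at every point. If $z$ were a landing point with $F(z)<0$,
then $M(z-se_1)$ would be negative for small $s>0$.
\end{proof}

From now on we take $m=M$ in $\Omega$. By (\ref{M}), $m(z)$ is
locally at most $\sup|F|$ times the distance from $z$ to any point of
$E$ vertically above it. Let $d$ denote the distance to $\Gamma$.

\begin{proposition}\label{lip}
For $\zeta\in E$ near a given point of $\Gamma$,
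\begin{equation}\label{grad}
|\nabla v(\zeta)|\le C\Big(d(\zeta)+\sup_{B_{9d(\zeta)}(\zeta)}m\Big).
\end{equation}
So $v$ is locally Lipschitz. Moreover
$\limsup_{E\ni\zeta\to z}\partial_yv(\zeta)\le0$ at every
$z\in\Gamma$.
\end{proposition}

\begin{proof}
The Harnack inequality for (\ref{dam}) \cite[Theorems 8.17,
8.18]{GT} gives $\sup_{B_r(z)}v\le C(r^2+r\sup_{B_{4r}(z)}m)$ for
$z\in\Gamma$. The interior gradient estimate then gives (\ref{grad}).

Suppose the upper limit is $\ell>0$, attained along $\zeta_k$, and
let $d_k=d(\zeta_k)$. A subsequence of $v(\zeta_k+d_k\,\cdot)/d_k$
converges to a Lipschitz function $g\ge0$ with $\partial_yg\le\ell$
and $\partial_yg(0)=\ell$. In the tube $B_1-[0,\infty)e_n$ we have
$m(\zeta_k+d_k\,\cdot)\to0$ locally uniformly, because
$B_{d_k}(\zeta_k)\subset E$. So $\Delta_Ag=0$ in the tube, and
$\partial_yg\equiv\ell$ there by the strong maximum principle. This
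contradicts $g\ge0$.
\end{proof}

The next result is an inequality of Kato type.

\begin{proposition}\label{kato}
Let $w=\partial_\eta v+\beta v$ and $G=\partial_\eta F+\beta F$,
where $\eta\in\R^n$ and $\beta\in\R$. Let
$0\le\Phi\in C_c^\infty(\Omega)$. Suppose that $G\ge0$ on the support
of $\Phi$, and that $\partial_y\Phi\ge0$ in a neighborhood of $E_1$.
Then
\[
\int w^+L^*\Phi\ge\int_{\{w>0\}}G\Phi .
\]
\end{proposition}

\begin{proof}
Let $c_\eps=\eps^{-1}1_{\{v_\eps<0\}}$. On the support of $\Phi$, for
small $\eps$, we have $m_\eps=-c_\eps v_\eps$ and
$\nabla m_\eps=-c_\eps\nabla v_\eps$. So
$w_\eps=\partial_\eta v_\eps+\beta v_\eps$ is a weak solution of
$Lw_\eps+\partial_y(c_\eps w_\eps)=G$. Test this with
$\Phi\min(w_\eps^+/\delta,1)$. Differentiating the second factor
produces two terms. The one from $\Delta_A$ has a favorable sign. The
one containing $c_\eps$ is at most
$C\eps^{-1}\int_{\{0<w_\eps<\delta\}}|\nabla w_\eps|\Phi$, which
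tends to zero with $\delta$. Hence
\[
\int w_\eps^+L^*\Phi\ge\int_{\{w_\eps>0\}}G\Phi
+\int c_\eps w_\eps^+\partial_y\Phi .
\]
The last integral is nonnegative for small $\eps$. Since
$|\nabla v_\eps|\le K\partial_1v_\eps$, the integral of
$|\nabla v_\eps|$ over a bounded part of $\{v_\eps<\delta\}$ is at
most $C(\delta+\eps)$. Together with smooth convergence in $E$, this
gives $w_\eps\to w$ in $L^1_{\rm loc}$. Fatou's lemma finishes the
proof.
\end{proof}

We also need a local form of Baiocchi's transformation \cite{Ba}.
Consider a vertical cylinder in $\Omega$ such that $v=0$ in a
neighborhood of its top face $\{y=y^*\}$. In this cylinder put
\begin{equation}\label{baio}
u(x,y)=\int_y^{y^*}v(x,s)\,ds,\qquad
\hat M(x,y)=M(x,y^*)+\int_y^{y^*}F(x,s)\,ds .
\end{equation}
Then
\begin{equation}\label{equ}
Lu=\hat M-m,\qquad
\partial_\eta u=\int_y^{y^*}\partial_\eta v\,ds
\quad(\eta\in\R^n).
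\end{equation}
Indeed, both identities hold near the top face, and in each the two
sides have the same derivative in $y$. In particular $u\in C^1$.
Locally $\hat M(z)=M(z+Ye_n)+\int_0^YF(z+se_n)\,ds$ with a constant
$Y$, so $\hat M$ is nonincreasing along $\mathcal C$.

\section{Blow-ups of the Marginal Value}\label{s3}

Fix $z_0\in\Gamma$. In this section $z\in\Gamma$ is close to $z_0$
and all radii are small. Put
\[
\omega=\partial_1v,\qquad N(z,r)=v(z+re_1).
\]
By monotonicity, $B_{r/K}(z+re_1)\subset E$, and $v\le N(z,r)$ in
$B_{r/K}(z)$.

\subsection{Nondegeneracy}

In $E$ we have $L\omega=-\partial_1H$, which is bounded and negative.
So $\omega>0$, and $\omega+d^2$ satisfies the Harnack inequality on
the balls $B_{d(\zeta)/2}(\zeta)$. By (\ref{sub}) and the boundary
H\"older estimate under an exterior cone condition, there is
$\theta\in(0,1)$ such that
\begin{equation}\label{decay}
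N(z,\theta r)\le\tfrac12N(z,r)+Cr^2\sup_{B_r(z)}F^- .
\end{equation}
Since $N(z,r)-N(z,\theta r)$ is an integral of $\omega$, it follows
that
\begin{equation}\label{upper}
N(z,r)\le Cr\,(\omega+r^2+rF^-)(z+re_1).
\end{equation}

\begin{proposition}\label{nondeg}
Under Assumption \ref{A2}, $(d^2+dF^-)/\omega\to0$ at $z_0$ from
within $E$. In case (a), $\omega\ge cd$ in $E$ near $z_0$.
\end{proposition}

\begin{proof}
In case (a), integrate $\Delta_Av\ge c-C|\nabla v|$ over
$B_{d(\zeta)/2}(\zeta)$. This gives $\sup|\nabla v|\ge cd(\zeta)$ on
that ball, and the Harnack inequality gives $\omega\ge cd$.

In the other cases suppose that the claim fails. Then there are
$z_k\to z_0$ on $\Gamma$ and $r_k\to0$ with
$\omega(z_k+r_ke_1)\le Cr_k(r_k+F^-(z_k))$. Along a subsequence,
$(E-z_k)/r_k$ converges to a Lipschitz epigraph $D$, and one of two
things happens.
\begin{enumerate}
\item[(i)] $F(z_k)/r_k\to-\infty$. By (\ref{upper}),
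$v(z_k+r_k\,\cdot)/(r_k^2F^-(z_k))$ converges to a nonnegative
solution of $\Delta_Ag=-1$ in $D$.
\item[(ii)] $F(z_k)\ge-Cr_k$. Then $\omega(z_k+r_k\,\cdot)/r_k^2$
converges to a nonnegative solution of $\Delta_Ag=-\partial_1H(z_0)$
in $D$.
\end{enumerate}
In both cases $\sigma B$ has finite mean exit time from $D$. A cone
as in (c) has infinite mean exit time. Otherwise optional stopping
would apply to the harmonic quadratic which is positive in the cone
and zero on its boundary, namely $n\zeta_1^2-|\zeta|^2$ in suitable
coordinates. So $D$ contains no such cone, which settles case (c).

In case (b) it remains to find in $D$ a quadrant with sides parallel
to the axes. We use the rescaled coordinates, in which
$(x,0)\in D$ for $x>0$. A point of $E_1$ below $(x,0)$ has its
landing point below $(x,0)$, and $F\ge0$ at landing points. Under (i)
this gives $\{x>0,\ y<0\}\subset D$.

Under (ii), (\ref{upper}) and the Harnack inequality give
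$v=O(r_k^3)$ on rescaled compact sets. Since $Lv=F$ in $E$, also
$F(z_k)=O(r_k)$. If $\partial_yF(z_0)\ge0$, the previous argument
gives $\{x>R,\ y<0\}\subset D$ for large $R$.

Suppose finally that $\partial_yF(z_0)<0$. For large $R$ we have
$F<0$ on the rescaled set $[R,R+2]\times[0,c/r_k]$. If $D$ does not
contain $\{x>R+2,\ y>0\}$, then a fixed point $(R+2,Y)$ with $Y>0$
lies in the rescaled $E_1$ for large $k$, and its band reaches height
$c/r_k$. In the original coordinates, (\ref{M}), $M\ge0$ and
$\partial_1F\le-c$ give
\[
M(x,y)\ge M(x',y)+c\,(x'-x)\big(a(x',y)-y\big)
\quad\text{for }(x',y)\in E_1,\ x<x'.
\]
So $m\ge cr_k$ on the rescaled square $[R,R+1]\times[Y,Y+1]$. Now
test (\ref{dam}) with a cutoff which increases in $y$ near $y=0$,
where $m=0$, and decreases on this square. We find that a weighted
mean of $m$ over the square is $O(r_k^2)$, a contradiction.
\end{proof}

Assumption \ref{A2} is in force for the rest of this section. By
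Proposition \ref{nondeg}, (\ref{decay}) and (\ref{upper}), as
$(z,r)\to(z_0,0)$ we have
\begin{equation}\label{est}
\begin{gathered}
N(z,r)\asymp r\,\omega(z+re_1),\qquad N(z,2r)\le CN(z,r),\\
N(z,\theta r)\le\tfrac34N(z,r),\qquad
r^3+r^2F^-(z)=o(N(z,r)).
\end{gathered}
\end{equation}

A \emph{blow-up} is given by sequences $z_k\to z_0$ on $\Gamma$ and
$r_k\to0$. With $N_k=N(z_k,r_k)$, let $v_k,F_k,m_k$ be the functions
$v/N_k$, $r_k^2F/N_k$, $r_km/N_k$ evaluated at $z_k+r_k\,\cdot$. They
satisfy (\ref{M}) and (\ref{dam}), with $L$ replaced by an operator
tending to $\Delta_A$.

After passing to a subsequence, $(E-z_k)/r_k$ converges to a
Lipschitz epigraph $D$. By (\ref{est}), the $v_k$ are locally bounded
and uniformly small near $\partial D$, and the oscillation of $F_k$
on compact sets tends to zero. The equation in $D$ then bounds $F_k$.
So we may assume that $F_k\to F_\infty$, a constant, and
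$F_\infty\ge0$ by (\ref{est}). We may also assume that
$v_k\to v_\infty$ locally uniformly in $\R^n$ and smoothly in $D$,
with
\[
\{v_\infty>0\}=D,\qquad v_\infty(e_1)=1,\qquad
\Delta_Av_\infty=F_\infty\ \text{ in }D .
\]
As in the proof of Proposition \ref{kato},
$\nabla v_k\to\nabla v_\infty$ in $L^1_{\rm loc}(\R^n)$.

\subsection{Extremal Blow-ups}

Define
\[
\Lambda_\pm=\limsup_{E\ni\zeta\to z_0}
\frac{\pm\partial_yv(\zeta)}{\omega(\zeta)}\le K .
\]
Suppose that one of these numbers is positive. Fix the corresponding
sign, call the number $\Lambda$, and put
\[
\gamma=\Lambda e_1\mp e_n,\qquad
\delta(z,r)=\frac{\partial_\gamma v}{\omega}(z+re_1).
\]
Then $\liminf\delta(z,r)=0$ as $(z,r)\to(z_0,0)$. We call a blow-up
\emph{extremal} if $\delta(z_k,r_k)\to0$.

\begin{proposition}\label{extremal}
For an extremal blow-up, $D=\{\nu\cdot\zeta>0\}$, where
$A\nu\cdot\nu=1$, $\nu_1\ge c$ and $\pm\nu_n\ge c$. Here $c$ does not
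depend on the blow-up. For the plus sign,
\[
F_\infty>0,\qquad v_\infty=\tfrac12F_\infty(\nu\cdot\zeta)_+^2 .
\]
For the minus sign, with $M_\infty=1/(\nu_1|\nu_n|)$,
\[
F_\infty=0,\qquad v_\infty=M_\infty|\nu_n|(\nu\cdot\zeta)_+,
\]
and $m_k\to M_\infty$ locally uniformly off $\bar D$.
\end{proposition}

\begin{proof}
The function $\partial_\gamma v_\infty$ is nonnegative and
$\Delta_A$-harmonic in $D$, and it vanishes at $e_1$. So it vanishes
identically. Hence
$\pm\partial_yv_\infty\ge(\Lambda/K)|\nabla v_\infty|$, and
$D=\{\pm(y-b(x))>0\}$ with $b$ Lipschitz.

We use the following fact. Suppose that $U\ge0$ is nondecreasing
along $\mathcal C$, that $\{U>0\}=D$, and that
$\Delta_AU=\lambda1_D$ in $\R^n$ for a constant $\lambda$. Then
$\lambda>0$ and $U=\frac\lambda2(\nu\cdot\zeta)_+^2$. Indeed
$U\in C^1$, so for $\eta\in\mathcal C$ the functions
$\partial_\eta U$ are nonnegative, harmonic in $D$ and zero on
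$\partial D$. In a Lipschitz epigraph all such functions are
proportional, by the boundary Harnack principle. So $U$ depends on
one variable.

For the plus sign, (\ref{M}) gives $m_k\to F_\infty(b(x)-y)_+$. Hence
$\Delta_Av_\infty=F_\infty1_D$, and we take $U=v_\infty$.

For the minus sign, $m_k\ge0$, the distributions $\partial_ym_k$ are
bounded, and $m_k$ vanishes on compact subsets of the subgraph $D$
for large $k$. So $m_k$ is bounded in $L^1_{\rm loc}$. Being monotone
along $\mathcal C$, it is locally bounded, and a subsequence
converges a.e.\ to some $m_\infty$ with
$\Delta_Av_\infty=F_\infty+\partial_ym_\infty$. Differentiating along
$\gamma$, we see that $\partial_\gamma m_\infty$ does not depend on
$y$. It vanishes in $D$, and therefore everywhere. Off $\bar D$ this
gives
\[
0\ge\Lambda\partial_1m_\infty=-\partial_ym_\infty=F_\infty\ge0 .
\]
So $F_\infty=0$. Since $|\nabla m_\infty|\le-K\partial_1m_\infty$,
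the function $m_\infty$ equals a constant $M_\infty$ off $\bar D$. By
monotonicity the convergence is locally uniform there. Now take
$U=\int_y^\infty v_\infty\,ds$, which solves
$\Delta_AU=M_\infty1_D$. The value of $M_\infty$ comes from
$v_\infty(e_1)=1$.
\end{proof}

\subsection{From Small Scales to Large Scales}

Fix a positive solution $\psi$ of $L\psi=0$ in $E$ near $z_0$ which
vanishes on $\Gamma$. For a given $z\in\Gamma$ write
\[
\psi_t=\psi(z+te_1),\qquad P_t=B_{t/(4K)}(z+te_1),\qquad
U_t=E\cap B_{C_0t}(z),
\]
where $C_0$ is a large constant. We use the boundary Harnack
principle in Lipschitz domains \cite{An} in the following form.
First, $\psi\le C\psi_t$ in $U_t$ and $\psi\ge c\psi_t$ in $P_t$.
Second, let $p\ge0$ be a supersolution and $q$ a subsolution in
$U_t$, with $\limsup q\le0$ on $\Gamma$. Then
\begin{equation}\label{BH}
p\ge c\,\big(\inf_{P_t}p\big)\frac{\psi}{\psi_t},\qquad
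q\le C\big(\sup_{U_t}q^+\big)\frac{\psi}{\psi_t}
\qquad\text{in }E\cap B_{2t}(z).
\end{equation}

\begin{lemma}\label{compare}
Let $s\le r$, and suppose that $\psi_{t/2}\ge2^{-3/2}\psi_t$ for
$s\le t\le r$. Let $\beta\ge0$. Suppose that $p\ge0$, $Lp\le\beta$
and $Lq\ge-\beta$ in $U_r$, and that $\limsup q\le0$ on $\Gamma$.
Then on $P_s$
\[
p\ge\Big(c\inf_{P_r}p-C\beta r^2\Big)\frac{\psi_s}{\psi_r},\qquad
q\le C\Big(\sup_{U_r}q^++\beta r^2\Big)\frac{\psi_s}{\psi_r}.
\]
\end{lemma}

\begin{proof}
Let $\tau_t$ solve $L\tau_t=-1$ in $U_t$ with zero boundary values,
so that $0\le\tau_t\le Ct^2$. Apply (\ref{BH}) to
$\tau_{2t}-\tau_t$ and sum over dyadic $t$ between $s$ and $r$. Since
$\psi_t\ge(t/r)^{3/2}\psi_r$ for these $t$, we get on $P_s$
\[
\tau_r\le C\psi_s\sum_{t=2^{-j}r\ge s}\frac{t^2}{\psi_t}
\le Cr^2\frac{\psi_s}{\psi_r}.
\]
Now apply (\ref{BH}) to $p+\beta\tau_r$ and $q-\beta\tau_r$.
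\end{proof}

\begin{proposition}\label{propagate}
We have $\delta(z_0,r)\to0$ as $r\to0$. Thus every blow-up centered
at $z_0$ is extremal.
\end{proposition}

\begin{proof}
\emph{Step 1.} Along an extremal blow-up the normalized function
$\psi$ converges to $(\nu\cdot\zeta)_+/\nu_1$. By Proposition
\ref{extremal} and compactness, there are therefore $\delta_0>0$ and
$C_1\ge C_0$ with the following property. If
$|z-z_0|+t\le\delta_0$ and $\delta(z,t)\le\delta_0$, then
$\psi_{t/2}\ge2^{-3/2}\psi_t$ and, for the minus sign,
\begin{equation}\label{roof}
z+\{|x|\le2C_0t,\ C_1t\le y\le4C_1t\}\subset E_1 .
\end{equation}

\emph{Step 2.} Suppose that $\delta(z_0,\rho_k)>\delta_1$ for some
$\rho_k\to0$ and some $\delta_1\in(0,\delta_0]$. Choose
$(z_k,s_k)\to(z_0,0)$ with $\delta(z_k,s_k)\to0$, so fast that
$s_k<\rho_k$ and $\delta(z_k,\rho_k)>\delta_1$. Let $r_k$ be the
first $t>s_k$ with $\delta(z_k,t)=\delta_1$. Step 1 applies for all
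$t\in[s_k,r_k]$. We drop the index $k$ and write $N_t=N(z,t)$.

By the definition of $\Lambda$ there are vectors
$\gamma'=\gamma+\eps_ke_1$, with $0\le\eps_k\to0$, such that
$\partial_{\gamma'}v\ge0$ in $B_{10C_1r}(z)$. The Harnack inequality
and (\ref{est}) give
\begin{equation}\label{gain}
\partial_{\gamma'}v\ge c\delta_1N_r/r
\quad\text{in }B_{r/(2K)}(z+re_1).
\end{equation}
We shall find $p,q,\beta$ as in Lemma \ref{compare} and a number
$S>0$ such that
\begin{equation}\label{goal}
\inf_{P_r}p\ge c\delta_1S,\quad \sup_{U_r}q\le CS,\quad
\beta r^2=o(S),\quad \inf_{P_s}p=o\big(q(z+se_1)\big).
\end{equation}
By the lemma, the first three relations contradict the fourth.

\emph{Step 3: the plus sign.} Take $p=\partial_{\gamma'}v$,
$q=(\partial_yv)^+$, $\beta=C$ and $S=N_r/r$. By Proposition
\ref{lip}, $q$ vanishes continuously on $\Gamma$. Extended by zero,
it satisfies $Lq\ge-C$ across $\Gamma$. Its mean over $B_{2C_0r}(z)$
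is at most $CN_r/r$, because $q\le K\partial_1v$. Hence $q\le CS$ in
$U_r$. At $z+se_1$ the ratio $p/q$ equals
$(\delta(z,s)+\eps_k)/(\Lambda-\delta(z,s))$, which tends to zero.
Together with (\ref{est}) and (\ref{gain}), this gives (\ref{goal}).

\emph{Step 4: the minus sign.} Now $\partial_yv$ need not vanish on
$\Gamma$, so we integrate in $y$ first. By (\ref{roof}) we can define
$u$ and $\hat M$ by (\ref{baio}), with the top face at height $2C_1r$
above $z$. Take $p=\partial_{\gamma'}u\ge0$, $q=v$,
$\beta=\sup_{U_r}F^-$ and $S=N_r$. In $U_r$,
\[
Lp=(\Lambda+\eps_k)\partial_1\hat M-F\le\beta,\qquad Lq=F\ge-\beta .
\]
The first three relations in (\ref{goal}) follow from (\ref{equ}),
(\ref{gain}) and (\ref{est}). For the fourth, use (\ref{roof}) for
all $t\in[s,r]$. It shows that the vertical lines through $P_s$ stay
in $E_1$ from height $C_1s$ above $z$ up to the top face. So the mean
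of $p$ over $P_s$ is at most
\[
Cs^{1-n}\int_{B_{Cs}(z)}|\partial_{\gamma'}v|=o(N_s),
\]
because the blow-up $(z_k,s_k)$ is extremal.
\end{proof}

\section{Regularity of the Free Boundary}\label{s4}

We use the theorem of Caffarelli \cite{Ca} and Kinderlehrer and
Nirenberg \cite{KN} in the following form. If $U\ge0$ solves
$LU=g1_{\{U>0\}}$ with $g$ smooth and positive, and $\{U>0\}$ is
locally a Lipschitz epigraph, then $\partial\{U>0\}$ is $C^\infty$
and $U$ is $C^\infty$ up to it. In the proofs we translate $z_0$ to
the origin and write $N_t=N(0,t)$.

\subsection{Reflecting Points}

The blow-up alone does not exclude very short bands near $z_0$. We
remove them with Proposition \ref{kato}.

\begin{proposition}\label{reflect}
Suppose that Assumption \ref{A2} holds and $\Lambda_+>0$. Then
$F(z_0)>0$. Near $z_0$ we have $E=\{y>a(x)\}$ with $a\in C^\infty$,
$Lv=F1_E$, and $W\in C^{2,1}$.
\end{proposition}

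\begin{proof}
\emph{Step 1.} By Propositions \ref{extremal} and \ref{propagate},
$F(0)>0$, and along a sequence $r\to0$ the functions
$v(r\,\cdot)/(r^2F(0))$ converge to $\frac12t_+^2$, where
$t=\nu\cdot\zeta$. We work with the rescaled objects and keep their
names. Thus $F\to1$, $\nabla F\to0$, and $v\ge cd^2$ in $E$ by
Proposition \ref{nondeg}. Let
\[
Q_\rho=\{|x|<\rho,\ |t|<1\},\qquad w=\omega+v-J\partial_yv ,
\]
with $J\nu_n>\nu_1+1$. The limit of $w$ is negative for $0<t\le1$.
Given a small $s_0>0$, we can therefore choose $r$ so small that
\begin{equation}\label{ind}
w\le0\quad\text{on }Q_\rho\cap\{v\ge s^2\}
\end{equation}
holds with $(s,\rho)=(s_0,2)$. We can also arrange that, in $Q_2$,
the set $\Gamma\cup\{0<v<s_0^2\}$ lies in $\{|t|<1/4\}$ and
$G=\partial_1F+F-J\partial_yF\ge1/2$.

We claim that (\ref{ind}) for $(s,\rho)$, with $s\le s_0$ and
$1\le\rho\le2$, implies (\ref{ind}) for $(s/2,\rho-s^{1/4})$. The
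constants below do not depend on $r$ or $s_0$.

\emph{Step 2.} Where (\ref{ind}) applies, we have
$|\nabla v|\le KJ\partial_yv$. So, within $Q_\rho$, the set
$\{v\ge s^2\}$ contains an upward cone of fixed aperture at each of
its points. It also contains $z+Cse_1$ for $z\in\Gamma$. Hence, away
from the side of $Q_\rho$, every point within $O(s)$ of $\Gamma$ has
a point of $E$ at distance $O(s)$ above it, and $m\le Cs$ there.
Since $d\le Cs$ on $\{0<v<s^2\}$, (\ref{grad}) gives
\begin{equation}\label{small}
|\nabla v|\le Cs\ \text{ on }\{v<s^2\},\qquad w^+\le Cs,
\qquad\text{in }Q_{\rho-s^{1/4}/2}.
\end{equation}

\emph{Step 3.} Apply Proposition \ref{kato} with
$\Phi=\phi(x)\chi(t)$. Here $\chi$ is supported in $(-1,1)$, equals
$1$ on $[-\frac12,\frac12]$, and is nondecreasing for $t<0$. If
$\phi\ge0$ is supported in $\{|x|<\rho-s^{1/4}/2\}$, then by
(\ref{small})
\[
\int_{Q_\rho}w^+\phi\le Cs\int_{Q_\rho\cap\{w>0\}}\phi
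\le Cs\int_{Q_\rho}w^+|L^*\phi| .
\]
Use this for $2n+8$ nested cutoffs with $|L^*\phi|\le Cs^{-1/2}$. We
obtain $\int w^+\le Cs^{n+4}$ over $Q_{\rho-3s^{1/4}/4}$.

Suppose that $w(\zeta)>0$ at some $\zeta\in Q_{\rho-s^{1/4}}$ with
$v(\zeta)\ge s^2/4$. By (\ref{small}), $B_{cs}(\zeta)\subset E$, and
$Lw\ge1/2$ there. Comparison with a paraboloid gives
$\sup_{B_{cs/2}(\zeta)}w\ge c's^2$. The mean value inequality for
subsolutions then gives $\int_{B_{cs}(\zeta)}w^+\ge c''s^{n+2}$. For
small $s_0$ this is a contradiction, and the claim is proved.

\emph{Step 4.} Take $s_0$ so small that
$\sum_j(2^{-j}s_0)^{1/4}\le1$, and iterate. We get
$|\nabla v|\le KJ\partial_yv$ in $Q_1$. So $E=\{y>a(x)\}$ there, with
$a$ Lipschitz. Then (\ref{M}) and (\ref{dam}) give $Lv=F1_E$. Hence
$a$ is smooth, and $v$ is $(y-a(x))_+^2$ times a smooth function.
Below the graph, $W+f_1y$ is a function of $x$ alone, and it is
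smooth because $LW=M-h$ is smooth there. Integrating $v$ in $y$ gives
$W\in C^{2,1}$.
\end{proof}

\subsection{Repelling Points}

Consider the following condition on $z_0$: for all small $s>0$,
\begin{equation}\label{dini}
z_0+se_n\in\operatorname{int}E_1,\qquad M(z_0)>0,\qquad
\int_0^1\osc_{B_t(z_0+se_n)}M\,\frac{dt}{t}<\infty .
\end{equation}
When the first part holds, $\hat M$ is defined near $z_0$. By
(\ref{baio}), the last part is then equivalent to
$\sum\osc_{B_t(z_0)}\hat M<\infty$, the sum being over small dyadic
$t$.

\begin{proposition}\label{repel}
Suppose that Assumption \ref{A2} holds and $\Lambda_->0$. Then
(\ref{dini}) holds, and $\Gamma$ has a tangent plane at $z_0$. Its
normal $\nu$, pointing into $E$ and normalized by $A\nu\cdot\nu=1$,
satisfies $\nu_n<0$, and
\begin{equation}\label{kink}
v(z_0+\zeta)=M(z_0)\,|\nu_n|\,(\nu\cdot\zeta)_++o(|\zeta|).
\end{equation}
There are no landing points near $z_0$. If $M$ is smooth near
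$z_0+se_n$ for small $s>0$, then $\Gamma$ is smooth near $z_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the size of $v$.} By Proposition \ref{propagate},
(\ref{roof}) holds at $z=0$ for all small $t$. So the first part of
(\ref{dini}) holds, and we fix $u$ and $\hat M$ in a cylinder
containing some $U_r$. Along any blow-up centered at $0$, Proposition
\ref{extremal} and (\ref{roof}) give
\begin{equation}\label{conv}
\frac{t}{N_t}\hat M(t\,\cdot)\to M_\infty,\qquad
\frac{u(t\,\cdot)}{tN_t}\to\frac{M_\infty}2(\nu\cdot\zeta)_+^2
\end{equation}
locally uniformly. By (\ref{equ}), the second convergence holds in
$C^1_{\rm loc}$. Evaluating the first at the origin gives $M(0)>0$
and $N_t\asymp t$.

For $\eta\in\mathcal C$, the function $\partial_\eta u$ is a
nonnegative supersolution in $U_r$. By (\ref{BH}),
$\partial_1u\ge c\psi$ near $0$. Lemma \ref{compare} with $q=v$ gives
$N_t\le C\psi_t$. By (\ref{conv}), $\partial_1u(te_1)\asymp N_t$.
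Therefore
\begin{equation}\label{linear}
\psi_t\asymp\partial_1u(te_1)\asymp t .
\end{equation}

\emph{Step 2: uniqueness of $\nu$.} The argument is a form of
Na\"im's boundary limit theorem \cite{Na}. For $\eta\in\mathcal C$
let $\ell(\eta)=\liminf\partial_\eta u/\psi$ at $0$. It is finite,
and $\ell(e_1)>0$. Given $\eps>0$, the function
$p=\partial_\eta u-(\ell(\eta)-\eps)\psi$ is a nonnegative
supersolution in $U_t$ for all small $t$. Since $\liminf p/\psi=\eps$
at $0$, (\ref{BH}) gives $\inf_{P_t}p\le C\eps\psi_t$. Hence
\[
\inf_{P_t}\frac{\partial_\eta u}{\psi}\to\ell(\eta)
\quad\text{as }t\to0 .
\]
Along a blow-up, $\partial_\eta u/\partial_1u\to\nu\cdot\eta/\nu_1$
uniformly on $P_t$. So $\nu\cdot\eta/\nu_1=\ell(\eta)/\ell(e_1)$ for
all $\eta\in\mathcal C$, and $\nu$ is the same for all blow-ups. This
gives the tangent plane and, with (\ref{conv}), the expansion
(\ref{kink}).

\emph{Step 3: the Dini condition.} Let $\pi=-\partial_1\hat M$, a
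nonnegative measure. Let $R_t=B_{(2K+1)t}(-C_2te_n)$, with $C_2$ so
large that the doubled ball lies in $E$ for all small $t$. Let $p_t$
be the Green potential in $U_r$ of the restriction of $\pi$ to $R_t$.
For dyadic $t$ the balls $R_t$ have bounded overlap, and
$-L\partial_1u=\pi$ in $U_r$. So $\sum p_t\le C\partial_1u$. By the
Harnack inequality for the Green function, $p_t\ge ct^{2-n}\pi(R_t)$
on $P_t$. Apply (\ref{BH}) to each $p_t$, evaluate at $se_1$, and let
$s\to0$. Using (\ref{linear}), we obtain
\[
\sum t^{1-n}\pi(R_t)<\infty .
\]
By monotonicity along $\mathcal C$, the oscillation of $\hat M$ on
$B_t(-C_2te_n)$ is at most
$\hat M(\zeta-2Kte_1)-\hat M(\zeta+2Kte_1)$, for each $\zeta$ in that
ball. Averaging over $\zeta$ bounds it by $Ct^{1-n}\pi(R_t)$. Since
$\partial_y\hat M=-F$ is bounded,
$\osc_{B_t}\hat M\le Ct^{1-n}\pi(R_t)+Ct$. This proves (\ref{dini}).

\emph{Step 4: no landing points.} Rescale to $u(t\,\cdot)/t^2$ and
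$v(t\,\cdot)/t$, keeping the names. Take a cylinder
$Q=\{|x|<1,\ |y|<Y\}$, $Y\ge1$, whose closed top face lies in
$\{\nu\cdot\zeta<0\}$. Choose $J$ so that $u-Jv\le o(1)$ on $\bar Q$
as $t\to0$. For small $t$ we have $L(u-Jv)\ge M(0)/2$ in $E\cap Q$.

Suppose that $u>Jv$ at some $(\bar x,\bar y)\in B_{1/2}$. Put
\[
\Psi=u-Jv-c|x-\bar x|^2-c(\bar y-y)_+^3+\eps(y-Y),
\]
where $c$ is a small fixed constant and $\eps>0$ is so small that
$\Psi(\bar x,\bar y)>0$. For small $t$ we have $\Psi\le0$ on
$\partial Q$ and $L\Psi\ge M(0)/4$ in $E\cap Q$. So the maximum of
$\Psi$ is attained in $E_1\cap Q$. At such a point the upward
derivatives of $u$ and $v$ vanish, the latter by Proposition
\ref{lip}. Then the upward derivative of $\Psi$ is at least $\eps$, a
contradiction.

Thus $u=0$ on $E_1$ near $0$. So there are no landing points there,
and $Lu=\hat M1_{\{u>0\}}$. The last assertion follows from
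\cite{Ca,KN}.
\end{proof}

\subsection{The Classification}

We can now collect the results.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the derivative
$\partial_y\varphi$ exists at $z_0$, and exactly one of the following
holds.
\begin{enumerate}
\item \emph{Reflecting point:} $\partial_y\varphi<0$. Near $z_0$ the
free boundary is $C^\infty$, $W\in C^{2,1}$, $F>0$, and the
variational inequality of the Dynkin game holds:
\[
\min\{V+f_1,\ -LV-H\}=0 .
\]
\item \emph{Repelling point:} $\partial_y\varphi>0$. The free
boundary has a tangent plane at $z_0$, condition (\ref{dini}) holds,
and $V$ has the kink (\ref{kink}). No landing points lie near $z_0$.
\item \emph{Turning point:} $\partial_y\varphi=0$. The essential
supremum of $|\partial_y\varphi|$ over a neighborhood of $z_0$ tends
to zero as the neighborhood shrinks, and smooth fit holds at $z_0$.
\end{enumerate}
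\end{theorem}

\begin{proof}
Propositions \ref{reflect} and \ref{repel} cover the cases
$\Lambda_+>0$ and $\Lambda_->0$. Otherwise $\partial_yv/\omega\to0$
at $z_0$. Then for each $\eps>0$ the function $v$ is nondecreasing
near $z_0$ in the directions $\eps e_1\pm e_n$, so
$|\partial_y\varphi|\le\eps$ there.

Suppose that smooth fit fails in this case. By (\ref{est}) there is a
blow-up with $N_k\ge cr_k$. For this blow-up $F_\infty=0$, and $m_k$
has a weak limit $m_\infty\in L^\infty(\R^n)$. Also
$\Delta_Av_\infty=\partial_ym_\infty$, and $v_\infty$ does not depend
on $y$. Averaging over long intervals in $y$ gives
$\Delta_Av_\infty=0$ in $\R^n$. This contradicts $v_\infty\ge0$,
$v_\infty(0)=0$ and $v_\infty(e_1)=1$.
\end{proof}

\begin{corollary}
Under Assumption \ref{A1}, let $n=2$ and let $A$ be diagonal. Then
$\partial E_1$ and $\partial E_2$ are graphs over the $y$-axis of
Lipschitz functions which are differentiable at every point. Each
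function is $C^\infty$ on the set where its derivative is negative,
and this set is open. Smooth fit fails exactly where the derivative
is positive.
\end{corollary}

The last theorem shows that smooth fit at the starting point of a
jump depends on the regularity of the free boundary at the places
where nearby jumps end.

\begin{theorem}\label{test}
Under Assumptions \ref{A1} and \ref{A2}, smooth fit can fail at $z_0$
only if (\ref{dini}) holds. If $F(z_0)<0$, it fails if and only if
(\ref{dini}) holds.
\end{theorem}

\begin{proof}
Necessity is contained in Theorem \ref{main}. Suppose that $F(0)<0$
and that (\ref{dini}) holds. Define $u$ and $\hat M$ in a cylinder in
which $F<0$. It contains no landing points, so $\{u>0\}=E$ and
$Lu=\hat M1_E$ there. Since $\hat M\ge M(0)/2$ near $0$, comparison
with a paraboloid gives $\sup_{B_s}u\ge cs^2$. As
$|\nabla u|\le K\partial_1u$, we get $\sup_{B_s}\partial_1u\ge cs$.

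Let $o_t=\osc_{B_{C_0t}}\hat M$. Let $\tau_t$ now solve
$L\tau_t=\partial_1\hat M$ in $U_t$ with zero boundary values. By
\cite[Theorem 8.16]{GT}, $|\tau_t|\le Cto_t$. Fix a small $r$. Apply
(\ref{BH}) to $\partial_1u-\tau_r$ and to the differences
$\tau_{2t}-\tau_t$, as in Lemma \ref{compare}. For $s$ and $t$ of the
form $2^{-j}r$, this gives
\[
\frac{cs}{\psi_s}\le\frac{\sup_{B_s}\partial_1u}{\psi_s}
\le C+C\sum_{s\le t\le r}o_t\,\frac{t}{\psi_t}.
\]
Since $\sum o_t<\infty$, the discrete Gronwall inequality gives
$\psi_s\ge cs$. Finally $v$ is a positive supersolution in $U_r$, so
$v(se_1)\ge cs$ by (\ref{BH}). Hence smooth fit fails.
\end{proof}

\section*{Concluding Remarks}

We replaced monotonicity of the marginal cost in the controlled
coordinate by monotonicity in one factor. Under Assumptions \ref{A1}
and \ref{A2}, the Dynkin game remains valid as a local description
near the reflecting points, and smoothness of the boundary there is a
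conclusion and not a hypothesis. The reflecting and repelling parts
can meet only at points where the boundary is tangent to the
direction of control.

Several questions are left open. We have not shown that the tangent
is continuous at every repelling point, or that a full tangent plane
exists at turning points when $n\ge3$. Points with $F\le0$ are
classified only under Assumption \ref{A2}(b) or (c). Variable
coefficients, and the construction of the optimal process from the
boundary, are not treated here.

\section*{Appendix}

We show that differentiability of the free boundary cannot be
improved to H\"older continuity of its tangent.

\begin{propA}
There are data satisfying Assumptions \ref{A1} and \ref{A2}(b) for
which $\Gamma$ has points of all three kinds. Moreover, near one of
its turning points $\Gamma$ is not $C^{1,\kappa}$ for any $\kappa>0$.
\end{propA}

\begin{proof}
\emph{Step 1.} Near a turning point $z$ with $F(z)\le0$, the curve
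$\Gamma$ cannot be $C^{1,\kappa}$. If it were, then $\psi_t/t$ would
have a positive limit, by the Hopf lemma and boundary regularity in
$C^{1,\kappa}$ domains. Apply Lemma \ref{compare} with $p=v$ and
$\beta=Cr$. Since $r^3=o(N(z,r))$, it gives $v(z+se_1)\ge cs$, which
contradicts smooth fit.

\emph{Step 2.} Let $g$ be smooth, with $g''$ bounded and
$g'(y)/y\to1$ as $|y|\to\infty$. Suppose that $g$ has exactly five
critical points, among them three minima $y_1<y_2<y_3$ with
$g(y_1)<g(y_2)=g(y_3)$. Let $b\in(y_1,y_2)$ satisfy $g(b)=g(y_2)$, so
that $g'(b)>0$. Take $n=2$, $\mu=0$, $\sigma=\eps I$,
$\alpha=f_1=1$, and
\[
G(x,y)=xy+g(y),\qquad h=G-y,\qquad\text{so that } F=-x-g'(y).
\]
Let
\[
W_0(x,y)=\min_{y'}\big[h(x,y')+(y'-y)^++f_2(y'-y)^-\big].
\]
Integrating the control cost by parts gives
$W(z)\ge\mathbb E\int_0^\infty e^{-t}W_0(z+\eps B_t)\,dt$. A single
jump at time zero gives $W\le W_0+o(1)$. So $W\to W_0$ locally
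uniformly as $\eps\to0$.

Fix a large square, and take $f_2$ larger than the supremum of $H$ on
and below it. In the square, $W_0+y$ equals
$\underline G=\min_{y'\ge y}G(x,y')$. Hence
$v\to\partial_y\underline G$ and $m\to G-\underline G$ in
distributions. By monotonicity along $\mathcal C$, the set $E_2$
misses a slightly smaller square for small $\eps$.

The function $G-\underline G$ is positive near $(0,y)$ for
$y\in(b,y_2)\cup(y_2,y_3)$. The function $\partial_y\underline G$ is
positive near $(0,y)$ for $y\in(y_1,b)$, and it does not vanish
identically in any neighborhood of $(0,y_2)$. The functions $\varphi$
have a common Lipschitz constant. So each of their limits $\varphi_0$
as $\eps\to0$ satisfies
\[
\varphi_0<0\ \text{on }(y_1,b),\qquad
\varphi_0>0\ \text{on }(b,y_2)\cup(y_2,y_3),\qquad\varphi_0(y_2)=0 .
\]

\emph{Step 3.} Fix a small $\eps$. Then $\varphi$ is not monotone, so
there are reflecting and repelling points. Let $x_*$ be the minimum
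of $\varphi$ over a fixed short interval around $y_2$, and let $y_*$
be the lowest minimizer. It is interior to the interval, so
$z_*=(x_*,y_*)$ is a turning point. If $F(z_*)\le0$, Step 1 finishes
the proof.

Otherwise $M(z_*)>0$, because the band continues above $z_*$, and
along it $M\ge0$ and $\partial_yM=-F$. Let $b_*$ be the largest
$y<y_*$ with $\varphi(y)=x_*$. The point $(x_*,b_*)$ is close to
$(0,b)$, so $F(x_*,b_*)<0$ and this point is not reflecting. For
$y\in(b_*,y_*)$ we have $a(x,y)\to y_*$ as $x\downarrow x_*$.
Therefore $M(x,y)\to M(x_*,y)-M(z_*)$, and $M$ is discontinuous at
$(x_*,y)$. So (\ref{dini}) fails at $(x_*,b_*)$, and this point is
not repelling either. By Theorem \ref{main} it is a turning point,
and Step 1 applies.
\end{proof}

\beg\bibitem{Al} H. W. Alt, \emph{The fluid flow through porous media.
Regularity of the free surface}, Manuscripta Math., 21 (1977),
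pp.~255--272.

\bibitem{AC} H. W. Alt and L. A. Caffarelli, \emph{Existence and
regularity for a minimum problem with free boundary}, J. Reine Angew.
Math., 325 (1981), pp.~105--144.

\bibitem{An} A. Ancona, \emph{Principe de Harnack \`a la fronti\`ere
et th\'eor\`eme de Fatou pour un op\'erateur elliptique dans un
domaine lipschitzien}, Ann. Inst. Fourier, 28 (1978), pp.~169--213.

\bibitem{AtC} I. Athanasopoulos and L. A. Caffarelli, \emph{A theorem
of real analysis and its application to free boundary problems},
Comm. Pure Appl. Math., 38 (1985), pp.~499--502.

\bibitem{Ba} C. Baiocchi, \emph{Su un problema di frontiera libera
connesso a questioni di idraulica}, Ann. Mat. Pura Appl., 92 (1972),
pp.~107--127.

\bibitem{Ca} L. A. Caffarelli, \emph{The regularity of free
boundaries in higher dimensions}, Acta Math., 139 (1977),
pp.~155--184.

\bibitem{CL} S. Challal and A. Lyaghfouri, \emph{A filtration problem
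through a heterogeneous porous medium}, Interfaces Free Bound., 6
(2004), pp.~55--79.

\bibitem{CQ} X. Chen and S. Qian, \emph{Regularity of concave
singular control value functions}, arXiv:2609.23028, 2026.

\bibitem{DFM15} T. De Angelis, G. Ferrari and J. Moriarty, \emph{A
non convex singular stochastic control problem and its related
optimal stopping boundaries}, arXiv:1405.2442.

\bibitem{DFM19} T. De Angelis, G. Ferrari and J. Moriarty, \emph{A
solvable two-dimensional singular stochastic control problem with non
convex costs}, arXiv:1411.2428.

\bibitem{DF} J. Dianetti and G. Ferrari, \emph{Multidimensional
singular control and related Skorokhod problem: sufficient conditions
for the characterization of optimal controls}, arXiv:2103.08487.

\bibitem{FT} M. Fukushima and M. Taksar, \emph{Dynkin games via
Dirichlet forms and singular control of one-dimensional diffusions},
SIAM J. Control Optim., 41 (2002), pp.~682--699.

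\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{JKPR} J. Jeon, T. Kim, J. Park and A. M. Reppen,
\emph{Finite-horizon reversible investment under multi-factor
dynamics}, arXiv:2609.36405, 2026.

\bibitem{KN} D. Kinderlehrer and L. Nirenberg, \emph{Regularity in
free boundary problems}, Ann. Scuola Norm. Sup. Pisa Cl. Sci., 4
(1977), pp.~373--391.

\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes},
Springer, 1980.

\bibitem{Na} L. Na\"im, \emph{Sur le r\^ole de la fronti\`ere de
R. S. Martin dans la th\'eorie du potentiel}, Ann. Inst. Fourier, 7
(1957), pp.~183--281.

\bibitem{SS89} H. M. Soner and S. E. Shreve, \emph{Regularity of the
value function for a two-dimensional singular stochastic control
problem}, SIAM J. Control Optim., 27 (1989), pp.~876--907.

\bibitem{SS91} H. M. Soner and S. E. Shreve, \emph{A free boundary
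problem related to singular stochastic control}, in Applied
Stochastic Analysis, Gordon and Breach, 1991, pp.~265--301.

\bibitem{T} M. I. Taksar, \emph{Average optimal singular control and
a related stopping problem}, Math. Oper. Res., 10 (1985), pp.~63--81.

\bibitem{To} D. M. Topkis, \emph{Minimizing a submodular function on
a lattice}, Oper. Res., 26 (1978), pp.~305--321.

\bibitem{Y} Y. Yang, \emph{A multi-dimensional stochastic singular
control problem via Dynkin game and Dirichlet form}, arXiv:1209.2639.

\end{thebibliography}

\end{document}
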